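# BINNING DISCRETE DATA FOR CONDITIONAL QUANTILES: SHARP EXPONENTS FOR MONOTONE ESTIMATORS AND FOR ROUNDED COUNTS

Claude

*Autonomous unpublished manuscript*

*Abstract:* A binning rule fixed in advance reduces a sample to $M$ grid counts, of which each observation changes at most $s$. We ask how large $M$ and $s$ must be if conditional distributions over all covariate windows are to survive binning, for every distribution on $\{1,\ldots,N\}^d$. Suppose first that each box probability must be estimated within $\varepsilon$ using a nondecreasing function of the counts. For fixed $d$, large $N$, small $\varepsilon$, and $M\le N^{1/8}$, we prove that $M\log M\gtrsim\varepsilon^{-2}(\log N)^{2d+1}$ and $s\gtrsim\varepsilon^{-1}(\log N/\log M)^{d+1}$. A hashing rule attains the first bound apart from the factor $\log M$. It attains the second within a constant factor once $M\ge\varepsilon^{-4}(\log N)^{4d+2}$. Next we allow arbitrary estimators, but suppose that the counts are known only to a small fixed relative precision. The least number of bins that yields conditional medians with a small fixed rank error is then $(\log N)^{2d+1-o(1)}$. The case of exact counts combined with non-monotone estimators is not settled.

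*Key words and phrases:* Approximate rank, binning, conditional quantile, discrete data, Hilbert transform, lower bound.

## 1. Introduction

Large datasets are often binned before they are smoothed. When the rule is chosen before the data are seen, the grid counts are additive: records can be inserted or withdrawn, and counts from different sources can be summed. For example, hospitals can pool binned records of charges and length of stay, and an analyst can later choose the covariate window and the quantile level. The cost of such a scheme is measured by the number of counts stored and by the number changed per observation.

For smooth densities, the cost and accuracy of binning have been studied by Fan and Marron (1994), Hall and Wand (1996), and Holmström (2000), among others. De Gooijer and Yuan (2011) carried the method over to conditional quantiles of bivariate discrete data. They noted that a skewed response can crowd into a few bins, and dealt with this by ranking the responses first. Ranking makes the rule depend on the data, and additivity is lost. Their work thus raises a basic question: what must a fixed binning rule cost if it is to work for every discrete distribution?

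Parts of this question have been studied under other names. Let each of $d$ variables take $N$ values. With exact counts and unrestricted estimators, the least number $M$ of bins is essentially an approximate rank; see Alon, Lee, Shraibman, and Vempala (2013). For $d=1$ and fixed accuracy, Kashin, Malykhin, and Ryutin (2018) placed it between the orders $(\log N)^2$ and $(\log N)^3$. In dimension $d$ the corresponding exponents are $2d$ and $2d+1$.

Fixed summaries were constructed by Ganguly and Majumder (2007) and Nelson, Nguyen, and Woodruff (2014). For the number of counts changed per observation, the lower bounds of Nelson and Nguyen (2013) and Larsen, Nelson, and Nguyen (2015) involve only the first power of $\log N/\log M$. Bulanek et al. (2026) study the different problem in which a randomized summary need only succeed with high probability on each dataset.

Here we determine the exponents in two settings. The first is that of estimators that are monotone in the counts, as cumulated grid counts are. There we find the least number of bins up to a factor $\log M$ and, over a wide range of $M$, the least work per observation up to a constant factor. For bivariate data the exponents are five and three. In the second setting the estimator is arbitrary, but must tolerate a fixed relative error in the counts, such as arises when they are rounded to a few significant digits. The exponent for the number of bins is again $2d+1$, even if only conditional medians are wanted. The main contribution is the lower bounds.

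Section 2 fixes the notation. Section 3 describes a rule and the conditional quantile estimator based on it, and Section 4 gives the lower bounds. Sections 5 and 6 comment on implementation and on what remains open. Proofs are collected in the Appendix.

## 2. Binning

Write $[N]=\{1,\ldots,N\}$. The observations are $Z_i=(X_i,Y_i)\in[N]^d$ $(i=1,\ldots,n)$, with covariate $X_i\in[N]^{d-1}$ and response $Y_i\in[N]$. The case $d=2$ is that of bivariate data, and $d=1$ gives unconditional quantiles. A *box* is a product of integer intervals, and a *window* is a box of covariate values. Let $n(Q)$ be the number of observations in the box $Q$.

A *binning rule* with $M$ bins consists of weights $w_\ell(z)\ge0$ with $\sum_{\ell=1}^M w_\ell(z)=1$ for each $z\in[N]^d$. The weights do not depend on the data, and are otherwise arbitrary. The vector $c$ of *grid counts* and the *spread* $s$ are given by
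$$
c_\ell=\sum_{i=1}^n w_\ell(Z_i),\qquad s=\max_z\#\{\ell:w_\ell(z)>0\}.
$$
Simple binning has $s=1$. Linear binning of the response within each covariate value, as in De Gooijer and Yuan (2011, Sec. 3.1), has $s=2$.

Throughout, $\lesssim$, $\gtrsim$, and $\asymp$ hide positive constants that depend only on $d$. "Large $N$" means that $N$ exceeds a threshold depending only on $d$.

## 3. Binned Conditional Quantiles

### 3.1. A hashing rule

The following rule is a version of the dyadic count-min summary of Cormode and Muthukrishnan (2005), with a general base and with the repetitions averaged.

Fix an integer $q\ge2$, put $k=\lceil\log N/\log q\rceil$, and regard $[N]$ as a subset of $[q^k]$. For $0\le j<k$, split $[q^k]$ into $q^j$ equal intervals, each having $q$ equal children. A *cell* of level $j\in\{0,\ldots,k-1\}^d$ is a product of such intervals, and has $q^d$ children. Let $R_j(z)$ be the cell of level $j$ that contains $z$. Set
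$$
D=\lceil4dk/\varepsilon\rceil,\qquad H=\lceil eq(2k)^d/\varepsilon\rceil,
$$
and give every cell $R$ labels $\lambda_1(R),\ldots,\lambda_D(R)\in[H]$.

A bin is specified by a level, an index $u\le D$, a label, and a child position. For each $j$ and $u$, the point $z$ gives weight $1/(k^dD)$ to the bin specified by $j$, $u$, $\lambda_u(R_j(z))$, and the position of the child of $R_j(z)$ that contains $z$.

**Theorem 1.** *Let $N\ge2$ and $0<\varepsilon<1$. This rule has*
$$
M\lesssim q^{d+1}\varepsilon^{-2}k^{2d+1},\qquad s\lesssim\varepsilon^{-1}k^{d+1}.
$$
*Draw the labels independently and uniformly. With probability at least $1-N^{-d}$, there are linear functions $T_Q$ with nonnegative coefficients such that, for all boxes $Q$ and all datasets,*
$$
n(Q)\le T_Q(c)\le n(Q)+\varepsilon n. \tag{3.1}
$$

From now on the labels are fixed so that (3.1) holds.

### 3.2. Kernel smoothing

Let $d=2$, and let $K:[N]\to[0,1]$ be unimodal kernel weights, with any center and bandwidth. The sets $I_u=\{x:K(x)>u\}$ are intervals. Assume that $\rho=n^{-1}\sum_iK(X_i)>0$, and define the unbinned and binned conditional distribution functions by
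$$
F_n(y)=\frac{\sum_iK(X_i)1\{Y_i\le y\}}{\sum_iK(X_i)},\qquad
\hat F_n(y)=\frac{\int_0^1T_{I_u\times[y]}(c)\,du}{\int_0^1T_{I_u\times[N]}(c)\,du},
$$
with $T_\emptyset=0$. For $0<\alpha<1$, let $\hat\theta_\alpha=\min\{y:\hat F_n(y)\ge\alpha\}$.

**Corollary 1.** *For every dataset and every such $K$ and $\alpha$, we have $\max_y|\hat F_n(y)-F_n(y)|\le\varepsilon/\rho$, and hence*
$$
F_n(\hat\theta_\alpha-1)-\varepsilon/\rho\le\alpha\le F_n(\hat\theta_\alpha)+\varepsilon/\rho .
$$

One set of counts therefore serves for all bandwidths and quantile levels, however skewed the data are.

## 4. Asymptotic Results

In this section the observations form a random sample from a distribution $P$ on $[N]^d$. For the lower bounds we require accuracy only when $n$ is sufficiently large, with a threshold that may depend on $P$. This is a weaker demand than a guarantee for every dataset.

### 4.1. Monotone estimators

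Consider functions $T_Q:[0,\infty)^M\to\mathbb R$, not necessarily linear, that satisfy the following conditions.

A.1 Each $T_Q$ is nondecreasing in every grid count.

A.2 For every $P$ and every box $Q$, $\Pr\{|T_Q(c)-nP(Q)|\le\varepsilon n\}\ge2/3$ for all sufficiently large $n$.

Condition A.1 is an analogue, for approximate answers, of the semigroup restriction in range searching (Chazelle (1990)).

**Theorem 2.** *Let $N$ be large, $0<\varepsilon\le2^{-d-4}$, and $2\le M\le N^{1/8}$. If a binning rule admits estimators satisfying* A.1 *and* A.2, *then*

(i) $M\log M\gtrsim\varepsilon^{-2}(\log N)^{2d+1}$;

(ii) $s\gtrsim\varepsilon^{-1}(\log N/\log M)^{d+1}$.

**Corollary 2.** *Let $N$ be large, $N^{-1/40}\le\varepsilon\le2^{-d-4}$, and $M_0=\varepsilon^{-2}(\log N)^{2d+1}$. Among rules that admit estimators satisfying* A.1 *and* A.2, *the following hold.*

(i) *The least number of bins $M_*$ satisfies $M_0/\log M_0\lesssim M_*\lesssim M_0$.*

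(ii) *If $M_0^2\le M\le N^{1/8}$, the least spread of a rule with at most $M$ bins is*
$$
s_*\asymp\frac1\varepsilon\Big(\frac{\log N}{\log M}\Big)^{d+1}.
$$

### 4.2. Rounded counts

We now drop monotonicity. Call $\tilde c$ an *$\eta$-rounding* of $c$ if $|\tilde c_\ell-c_\ell|\le\eta c_\ell$ for all $\ell$. For a window $I$, write $F(y|I)=P(Y\le y\mid X\in I)$. Call $\theta\in[N]$ an *$\varepsilon$-median* for $I$ if
$$
F(\theta-1|I)\le\tfrac12+\varepsilon\qquad\text{and}\qquad F(\theta|I)\ge\tfrac12-\varepsilon .
$$
Let $\hat\theta_I(n,\tilde c)$ be arbitrary functions, subject to one condition.

B.1 For every $P$, every window $I$ with $P(X\in I)\ge1/2$, and all sufficiently large $n$, the following event has probability at least $2/3$: $\hat\theta_I(n,\tilde c)$ is an $\varepsilon$-median for $I$ for every $\eta$-rounding $\tilde c$ of $c$.

**Theorem 3.** *Let $N$ be large, $0<\varepsilon\le4^{-d-4}$, and $0<\eta\le1$. If a binning rule admits estimators satisfying* B.1, *then*
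$$
M\gtrsim\eta^3\Big(\frac{\log N}{\log\log N}\Big)^{2d+1}.
$$

**Corollary 3.** *Fix $d$, $0<\varepsilon\le4^{-d-4}$, and $0<\eta\le\varepsilon/12$. As $N\to\infty$, the least number of bins for which* B.1 *can hold is $(\log N)^{2d+1-o(1)}$.*

Theorem 3 rests on a matrix inequality in which both factors may have arbitrary signs. Here $a\le b$ is meant coordinatewise.

**Theorem 4.** *Let $k$ exceed a threshold depending only on $d$, and let $\kappa\ge1$. Suppose that real functions $f_\ell,g_\ell$ satisfy, for all $a,b\in[4^k]^d$,*
$$
\Big|\sum_{\ell=1}^Mf_\ell(a)g_\ell(b)-1\{a\le b\}\Big|\le\frac{4^{-d}}8,\qquad
\sum_{\ell=1}^M|f_\ell(a)g_\ell(b)|\le\kappa .
$$
*Then $M\gtrsim\kappa^{-3}(k/\log k)^{2d+1}$.*

For $d=1$ and this accuracy, the exponent three in the upper bound of Kashin, Malykhin, and Ryutin (2018) therefore cannot be lowered by any factorization with $\kappa=(\log N)^{o(1)}$.

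## 5. Practical Issues

The base $q$ trades storage against work. Taking $q=2$ gives a nearly minimal number of bins in the sense of Corollary 2(i). Taking $q$ to be a small power of the available $M$ gives the spread in Corollary 2(ii). The labels need not be fully independent, because the proof of Theorem 1 uses the independence of only $2\lceil\varepsilon D\rceil$ labels at a time.

These results concern variables with many possible values, such as amounts in cents or times in seconds. For a small table, direct tabulation is cheaper. Note also that the lower bounds use rectangular windows of all widths. We do not claim the same exponents when only one smooth kernel is of interest.

## 6. Conclusions

Fixed binning can preserve conditional quantiles over windows of non-negligible probability, with no smoothness assumption and no rank transformation. For bivariate data and small fixed accuracy, it requires $(\log N)^{5-o(1)}$ bins, both for monotone estimators and for arbitrary estimators based on rounded counts. For monotone estimators the work per observation has exact order $\varepsilon^{-1}(\log N/\log M)^3$ in the range of Corollary 2(ii).

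We have not determined the exponent for exact counts with unrestricted estimators, which is the full approximate rank problem. We also do not know whether the bound on the spread holds without A.1, or whether the factor $\log M$ in Theorem 2(i) can be removed.

## Appendix: Proofs

For a real vector $\mu$ indexed by $[N]^d$, write $(W\mu)_\ell=\sum_zw_\ell(z)\mu(z)$. Let $\mu^+$ and $\mu^-$ be its positive and negative parts.

**Proof of Theorem 1.** The bounds on $M$ and $s$ follow from $M=k^dDHq^d$ and $s=k^dD$.

In one dimension, write an interval as the disjoint union of the maximal children that it contains, and group them by parent. Each parent is the root or contains an endpoint of the interval, so there are at most two parents per level. Taking products, a box $Q$ is a disjoint union of at most $(2k)^d$ sets $S$. Each $S$ is a union of children of a cell $R_S$, and these cells are distinct. Let $j_S$ be the level of $R_S$.

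For each $S$ and $u$, add the counts of the bins with level $j_S$, index $u$, label $\lambda_u(R_S)$, and a child position belonging to $S$. Let $T_Q$ be $k^d$ times the total.

Consider the contribution of one observation $z$. If $z\in R_S$, then $S$ contributes exactly $1\{z\in S\}$. If $z\notin R_S$, then $S$ contributes at most $1/D$ for each coincidence
$$
\lambda_u(R_{j_S}(z))=\lambda_u(R_S).
$$
Given the labels of all cells containing $z$, these coincidences are independent events of probability $1/H$. There are at most $(2k)^dD$ of them. With $r=\lceil\varepsilon D\rceil\ge4dk$, the probability that at least $r$ occur is at most
$$
\Big(\frac{e(2k)^dD}{rH}\Big)^r\le q^{-r}\le N^{-4d}.
$$
There are at most $N^{3d}$ pairs $(z,Q)$. Hence, with probability at least $1-N^{-d}$, every $z$ contributes between $1_Q(z)$ and $1_Q(z)+\varepsilon$ to every $T_Q$. Summing over the observations gives (3.1).

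**Proof of Corollary 1.** By (3.1), the numerator and denominator of $\hat F_n$ exceed those of $F_n$ by amounts in $[0,\varepsilon n]$. Thus $F_n/(1+\varepsilon/\rho)\le\hat F_n\le F_n+\varepsilon/\rho$, and both claims follow.

**Proof of Theorem 2.** The argument has five steps.

*Step 1: reduction to nonnegative linear estimators.* We claim that for each box $Q$ there are $v_\ell(Q)\ge0$ with
$$
\Big|\sum_\ell w_\ell(z)v_\ell(Q)-1_Q(z)\Big|\le\varepsilon\qquad\text{for all }z. \tag{A.1}
$$
Otherwise the closed cone generated by the $w_\ell$ misses the closed sup-norm ball of radius $\varepsilon$ about $1_Q$. Separation then gives $\mu$ with $W\mu\le0$ and $\mu(Q)>\varepsilon\|\mu\|_1$. Here $\mu^+\ne0$, and $W\mu^+\le W\mu^-$ forces $\mu^-\ne0$.

Fix $0<\delta<1$. Draw independent samples of sizes $\lfloor\lambda(1-\delta)\|\mu^+\|_1\rfloor$ and $\lfloor\lambda\|\mu^-\|_1\rfloor$ from the normalized versions of $\mu^+$ and $\mu^-$, with counts $c$ and $c'$. As $\lambda\to\infty$, the law of large numbers gives $c\le c'$ with probability tending to one. (If $(W\mu^+)_\ell=0$, then $c_\ell=0$.)

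For large $\lambda$, this event and the two events in condition A.2 occur together with positive probability. Since then $T_Q(c)\le T_Q(c')$, we obtain
$$
(1-\delta)\{\mu^+(Q)-\varepsilon\|\mu^+\|_1\}\le\mu^-(Q)+\varepsilon\|\mu^-\|_1 .
$$
Letting $\delta\to0$ gives a contradiction, which proves (A.1).

Put $m=\lfloor\sqrt N\rfloor$, and choose $m^d$ disjoint cubes of side $m$ in $[N]^d$. Write their $n_*=m^{2d}$ points as $(i,a)$, where $i$ names the cube and $a\in[m]^d$. Let $v_\ell(j,b)$ be the coefficients for the box $\{(j,a):a\le b\}$. Then
$$
B(i,a;j,b):=\sum_\ell w_\ell(i,a)v_\ell(j,b)
\quad\text{satisfies}\quad|B(i,a;j,b)-1\{i=j,\ a\le b\}|\le\varepsilon. \tag{A.2}
$$

*Step 2: large terms can be truncated.* This step adapts the counting argument for cover-free families of Erdős, Frankl, and Füredi (1985); see also Nelson and Nguyen (2013). Set
$$
t=\Big\lfloor\frac{\log m}{2\log M}\Big\rfloor,\qquad\tau=\frac{2\varepsilon}t .
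$$
Since $M\le N^{1/8}$, we have $t\ge1$ and $t\gtrsim\log N/\log M$.

Fix $a,b$, and write $\pi_\ell(i)=w_\ell(i,a)v_\ell(i,b)$. Call $i$ *exceptional* if $\sum_\ell\lfloor\pi_\ell(i)/\tau\rfloor\ge t$. To such an $i$ assign nonnegative integers $r_\ell$ with $\sum_\ell r_\ell=t$ and $\pi_\ell(i)\ge\tau r_\ell$. If distinct $i,j$ received the same vector, then
$$
2\varepsilon\ge B(i,a;j,b)+B(j,a;i,b)\ge2\sum_\ell\sqrt{\pi_\ell(i)\pi_\ell(j)}\ge2\tau t=4\varepsilon,
$$
which is impossible. So at most $M^t\le\sqrt m$ cubes are exceptional.

Define $B_\tau(i,a,b)=\sum_\ell\min\{\pi_\ell(i),\tau\}$. For a nonexceptional cube, truncation removes at most $\tau\sum_\ell\lfloor\pi_\ell(i)/\tau\rfloor<2\varepsilon$. For every cube, $|B_\tau-1\{a\le b\}|\le1$. Therefore
$$
\Big|m^{-d}\sum_iB_\tau(i,a,b)-1\{a\le b\}\Big|\le3\varepsilon+m^{-1/2}. \tag{A.3}
$$

*Step 3: testing against the Hilbert kernel.* As in the study of triangular matrices by Kwapień and Pełczyński (1970) and Srinivasan and Yehudayoff (2023), we use the kernel
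$$
h(a,b)=\prod_{u=1}^d\frac1{b_u-a_u+1/2}.
$$
Let $\Lambda=\sum_{r=0}^{m-1}(1-r/m)/(r+1/2)$, so that $\Lambda\ge\log m$. Then
$$
\sum_{a\le b}h(a,b)=(m\Lambda)^d,\qquad\sum_{a,b}|h(a,b)|\le(2m\Lambda)^d.
$$
For large $N$ we have $4\varepsilon+m^{-1/2}\le2^{-d-1}$. By (A.3), every array $\tilde B$ with $|\tilde B-B_\tau|\le\varepsilon$ satisfies
$$
\sum_{i,a,b}h(a,b)\tilde B(i,a,b)\ge\tfrac12n_*\Lambda^d. \tag{A.4}
$$

For $p\ge2$, convolution with $1\{r\ne0\}/(\pi r)$ has norm $\cot(\pi/(2p))$ on $\ell^p(\mathbb Z)$ (Bañuelos and Kwaśnicki (2019)). The sequences $1\{r\ne0\}/r$ and $1/(r+1/2)$ differ by a summable sequence. Applying the resulting bound in each coordinate, we see that the operator $(\mathcal Hg)(i,a)=\sum_bh(a,b)g(i,b)$ obeys
$$
\|\mathcal Hg\|_p\lesssim p^d\|g\|_p\qquad(p\ge2). \tag{A.5}
$$

*Step 4: proof of* (i). Let $\xi$ be a Cauchy variable with scale $1/2$, so that $Ee^{\mathrm i\xi x}=e^{-|x|/2}$. For $w,v\ge0$, with powers of zero read as zero,
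$$
\min(wv,\tau)=\sqrt\tau\,E\big[\tau^{-\mathrm i\xi}\,w^{1/2+\mathrm i\xi}\,v^{1/2+\mathrm i\xi}\big].
$$
Thus each truncated term is an average of products, and (A.5) with $p=2$ applies to it. By (A.4) and the Cauchy–Schwarz inequality,
$$
n_*\Lambda^d\lesssim\sqrt\tau\sum_\ell\big(\|w_\ell\|_1\|v_\ell\|_1\big)^{1/2}
\le\Big(\tau M\sum_\ell\|w_\ell\|_1\|v_\ell\|_1\Big)^{1/2},
$$
where the norms are taken over the $n_*$ indices. The last sum is the sum of all entries of $B$, which is at most $n_*^2(\varepsilon+m^{-d})$ by (A.2). Hence
$$
M\gtrsim\frac{t\Lambda^{2d}}{\varepsilon(\varepsilon+m^{-d})}.
$$
If $\varepsilon<m^{-d}$, this contradicts $M\le N^{1/8}$ for large $N$. So $\varepsilon\ge m^{-d}$, and (i) follows. In particular, $1/\varepsilon\le M$ for large $N$.

*Step 5: proof of* (ii). Let $\omega_\ell=\max_{i,a}w_\ell(i,a)$, and ignore bins with $\omega_\ell=0$. Nonnegativity and (A.2) give $\omega_\ell v_\ell(j,b)\le2$. Round $w_\ell$ down to a multiple $\tilde w_\ell$ of $\varepsilon\omega_\ell/(2M)$. Then
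$$
\tilde B(i,a,b)=\sum_\ell\min\{\tilde w_\ell(i,a)v_\ell(i,b),\tau\}
$$
is within $\varepsilon$ of $B_\tau$.

Split each bin according to the nonzero value of $\tilde w_\ell$. This gives $\tilde B(i,a,b)=\sum_r1_{S_r}(i,a)g_r(i,b)$, with at most $2M^2/\varepsilon\le2M^3$ terms, $0\le g_r\le\tau$, and $\sum_r\#S_r\le sn_*$. By (A.4), (A.5), and two applications of Hölder's inequality,
$$
n_*\Lambda^d\lesssim p^d\tau n_*^{1/p}\sum_r(\#S_r)^{1-1/p}\le p^d\tau(2M^3)^{1/p}sn_* .
$$
Taking $p=\log(2M^3)$ gives $s\gtrsim t\Lambda^d/\{\varepsilon(\log M)^d\}$, which is (ii).

**Proof of Corollary 2.** The lower bounds follow from Theorem 2, since $M_0\le N^{1/8}$ and unused bins may be added to any rule. By the law of large numbers, the rule of Theorem 1 with accuracy $\varepsilon/2$ satisfies conditions A.1 and A.2. For (i), take $q=2$. For (ii), take $q=\lfloor M^{1/(4d+4)}\rfloor$. Then $k\lesssim\log N/\log M$, and the number of bins is $\lesssim M^{1/4}M_0\le M^{3/4}$, hence at most $M$ for large $N$.

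For Theorem 4 we need a lemma. Use the cells of Section 3.1 with $q=4$. Let $E$ and $E_R$ denote the uniform averages over $[4^k]^d$ and over a cell $R$, and put $|R|=E1_R$. On an interval with children $J_0<J_1<J_2<J_3$, define
$$
\phi=4(1_{J_0}-1_{J_2}),\qquad\psi=4(1_{J_1}-1_{J_3}).
$$
For a cell $R$, let $\phi_R$ and $\psi_R$ be the products of these functions over its sides.

**Lemma 1.** *Let $k\ge2$, $|f|\le F$, and $0<\max F\le k^{3d+2}\min F$. Then*
$$
\mathcal I:=\sum_R|R|\frac{\{E_R(f\phi_R)\}^2}{E_RF}\lesssim(\log k)^d\,EF,
$$
*where the sum is over cells of all levels. The same holds with $\psi_R$ in place of $\phi_R$.*

**Proof.** We use an iterated square function estimate in the manner of Chang, Wilson, and Wolff (1985) and Pipher (1986). Put
$$
\gamma_R=\frac{E_R(f\phi_R)}{E_RF},\qquad U=\sum_R\gamma_R\phi_R,\qquad S^2=\sum_R\gamma_R^21_R .
$$
Then $|\gamma_R|\le4^d$ and $\mathcal I=E(fU)=E(FS^2)$.

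Let $\phi_j(x)$ be the value at $x$ of the function $\phi$ belonging to the level $j$ interval that contains $x$. For $0\le r\le d$, let $U_r(a)$ be the Euclidean norm of the vector, indexed by $(j_1,\ldots,j_r)$, with entries
$$
\sum_{j_{r+1},\ldots,j_d}\gamma_{R_j(a)}\prod_{u>r}\phi_{j_u}(a_u).
$$
Thus $U_0=|U|$, $U_d=S$, and $U_r\le(16k)^d$.

Let $r<d$, and fix all coordinates except $a_{r+1}$. The vector defining $U_r$ has the form $\sum_j\phi_j(a_{r+1})V_j$. Here $V_j$ depends on $a_{r+1}$ only through its level $j$ interval, and $\sum_j|V_j|^2=U_{r+1}^2$. Given that interval, $\phi_j$ is symmetric with values in $\{0,\pm4\}$.

Convexity of $x\mapsto\cosh\sqrt x$ gives, for vectors $x,v$,
$$
\cosh|x+v|+\cosh|x-v|\le2\cosh|x|\cosh|v|\le2e^{|v|^2/2}\cosh|x| .
$$
Successive conditioning, as in Pinelis (1994), yields $E\{\cosh(\lambda U_r)\exp(-8\lambda^2U_{r+1}^2)\}\le1$ for every $\lambda>0$. Taking $\lambda=\theta/(16\sigma)$, we get
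$$
\Pr(U_r\ge\theta\sigma,\ U_{r+1}\le\sigma)\le2e^{-\theta^2/32}\qquad(\theta,\sigma>0).
$$
Let $\theta\ge1$. Apply this bound for each $r$ and for $\sigma=1,2,4,\ldots$, up to $2(16k)^d$. Outside an event of probability $\lesssim ke^{-\theta^2/32}$, we have $U_r\le2\theta\max(1,U_{r+1})$ for all $r$, and so $|U|\le(2\theta)^d(1+S)$.

On the excluded event, $F|U|\le k^{3d+2}(16k)^dEF$. If $\theta^2$ is a sufficiently large multiple of $\log k$, this event contributes at most $EF$ to $E(F|U|)$. Since $E(FS)\le(\mathcal I\,EF)^{1/2}$,
$$
\mathcal I\le E(F|U|)\le EF+(2\theta)^d\{EF+(\mathcal I\,EF)^{1/2}\}.
$$
Hence $\mathcal I\lesssim\theta^{2d}EF$. The argument for $\psi_R$ is the same.

**Proof of Theorem 4.** We may assume that $M\le k^{2d+1}$ and $\kappa\le k^d$, since otherwise the claim is trivial. As $\max|f_\ell|\max|g_\ell|\le\kappa$, we may rescale so that $|f_\ell|,|g_\ell|\le\sqrt\kappa$. Put
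$$
F_\ell=|f_\ell|+\frac1{M\sqrt\kappa},\qquad G_\ell=|g_\ell|+\frac1{M\sqrt\kappa}.
$$
These functions satisfy the hypothesis of Lemma 1, because $M\kappa+1\le k^{3d+2}$. Moreover,
$$
\sum_\ell F_\ell(a)G_\ell(b)\le4\kappa\qquad\text{for all }a,b. \tag{A.6}
$$

*Step 1: an approximate identity matrix at each level.* Let $\alpha_\ell(R)=E_R(f_\ell\phi_R)$ and $\beta_\ell(R)=E_R(g_\ell\psi_R)$. For two intervals of the same level, the average of $1\{a\le b\}\phi(a)\psi(b)$ over their product is one if they coincide, and zero otherwise. Also $E_R|\phi_R|=E_R|\psi_R|=2^d$. So for cells $R,R'$ of the same level,
$$
\Big|\sum_\ell\alpha_\ell(R)\beta_\ell(R')-1\{R=R'\}\Big|\le\frac18,\qquad
\sum_\ell|\alpha_\ell(R)\beta_\ell(R')|\le16^d\kappa .
$$

The numbers $\alpha_\ell,\beta_\ell$ are bounded by $4^d\sqrt\kappa$. Round them toward zero to multiples $\tilde\alpha_\ell,\tilde\beta_\ell$ of $1/(4^{d+2}M\sqrt\kappa)$. For the rounded numbers, the first inequality holds with $1/4$ in place of $1/8$, and the second is unchanged. There are fewer than $k^C$ possible triples $(\ell,\tilde\alpha_\ell,\tilde\beta_\ell)$, where $C$ depends only on $d$.

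*Step 2: many pairs of cells rely on small terms.* Set
$$
t=\Big\lfloor\frac k{2C\log k}\Big\rfloor\ge1,\qquad\tau=\frac{16^d\kappa}t .
$$
Call a term $\tilde\alpha_\ell(R)\tilde\beta_\ell(R')$ *large* if its absolute value is at least $\tau$. Each ordered pair $(R,R')$ has at most $t$ large terms. Let $\mathcal S(R,R')$ be the set of their triples. Call the pair *diffuse* if the absolute values of its other terms sum to at least $1/8$. The case $R=R'$ is allowed.

Let $\mathcal A$ be a family of cells of one level that contains no diffuse pair. We bound its size by a rank argument of the kind used by Alon (1997) for bipartite coverings. For $R,R'\in\mathcal A$, the large terms sum to more than $1/2$ exactly when $R=R'$. So $1\{R=R'\}$ is a function of $\mathcal S(R,R')$, and Möbius inversion gives numbers $\zeta_{\mathcal T}$ such that
$$
1\{R=R'\}=\sum_{\#\mathcal T\le t}\zeta_{\mathcal T}\,1\{\mathcal T\subset\mathcal S(R,R')\}.
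$$
Here $\mathcal T$ ranges over sets of triples $(\ell,x,y)$ with $|xy|\ge\tau$. Each indicator on the right is a function of $R$ times a function of $R'$. Comparing ranks gives $\#\mathcal A\le k^{Ct}\le e^{k/2}$.

At least $k^d/3$ levels have $j_1\ge k/2$, and each of them has at least $2^k\ge2e^{k/2}$ cells. At such a level, repeatedly select a diffuse pair and discard its cells, until no diffuse pair remains. The number of selected pairs is at least a quarter of the number of cells. Summing over all these levels,
$$
\sum_{\text{selected }(R,R')}|R|\ge k^d/12. \tag{A.7}
$$

*Step 3: counting the bins.* For a selected pair, put
$$
x_\ell=|\alpha_\ell(R)\beta_\ell(R')|,\qquad y_\ell=E_RF_\ell\;E_{R'}G_\ell .
$$
By diffuseness, Hölder's inequality, and (A.6),
$$
\frac{\tau^{-1/3}}8\le\sum_\ell x_\ell^{2/3}\le\Big(\sum_\ell\frac{x_\ell}{\sqrt{y_\ell}}\Big)^{2/3}(4\kappa)^{1/3}.
$$
Thus $\sum_\ell x_\ell/\sqrt{y_\ell}\gtrsim\sqrt t/\kappa$.

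Multiply by $|R|=|R'|$ and sum over the selected pairs. Each cell occurs at most once in each position. Using (A.7), the Cauchy–Schwarz inequality, Lemma 1, and then (A.6), we find
$$
\frac{k^d\sqrt t}\kappa\lesssim(\log k)^d\sum_\ell(EF_\ell\,EG_\ell)^{1/2}\le(\log k)^d(4M\kappa)^{1/2}.
$$
Since $t\asymp k/\log k$, the theorem follows.

**Proof of Theorem 3.** Discard bins whose weights vanish identically. On $\mathbb R^M$ define the norm
$$
\|c\|_*=\min\{\|\nu\|_1:\ \nu\ge0,\ |c_\ell|\le(W\nu)_\ell\text{ for all }\ell\}.
$$
Its dual norm is $v\mapsto\max_z\sum_\ell|v_\ell|w_\ell(z)$. Fix a window $I$ and $y\le N-1$. Let $\chi=\chi_{I,y}$ equal $1$ on $I\times[y]$, $-1$ on the rest of $I\times[N]$, and $0$ elsewhere. We claim that
$$
|\langle\chi,\mu\rangle|\le14\varepsilon\max\{\|\mu\|_1,\|W\mu\|_*/\eta\}\qquad\text{whenever }\sum_z\mu(z)=0. \tag{A.8}
$$

Suppose not. After scaling, the maximum is at most one and $\delta=\langle\chi,\mu\rangle>14\varepsilon$. Choose $\nu\ge0$ with $\|\nu\|_1\le1$ and $|W\mu|\le\eta W\nu$. Next choose $\sigma\ge0$ of mass $2$, supported on $I\times\{y,y+1\}$, such that
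$$
\langle\chi,\ |\mu|/2+\nu+\sigma\rangle=0.
$$
This is possible because $|\mu|/2+\nu$ has mass at most $3/2$.

The vectors $\mu^\pm+\nu+\sigma$ have the same mass, which is at most $7/2$. Their inner products with $\chi$ are $\pm\delta/2$. Normalize them to distributions $P_\pm$, with conditional distribution functions $F_\pm$. Both give the window probability at least $4/7$, and
$$
F_+(y|I)\ge\tfrac12+\tfrac\delta{14}>\tfrac12+\varepsilon,\qquad
F_-(y|I)\le\tfrac12-\tfrac\delta{14}<\tfrac12-\varepsilon .
$$
So $P_+$ and $P_-$ have no common $\varepsilon$-median for $I$.

On the other hand, $\bar c=(WP_++WP_-)/2$ satisfies $|\bar c-WP_\pm|\le(\eta/2)WP_\pm$. By the law of large numbers, under either distribution $n\bar c$ is an $\eta$-rounding of the counts with probability tending to one. For large $n$, condition B.1 then makes $\hat\theta_I(n,n\bar c)$ a common $\varepsilon$-median. This contradiction proves (A.8).

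By (A.8) and the Hahn–Banach theorem, there are a function $r$, a vector $v$, and a constant $v_0$ with
$$
\chi=r+v_0+\sum_\ell v_\ell w_\ell,\qquad
\|r\|_\infty+\eta\max_z\sum_\ell|v_\ell|w_\ell(z)\le14\varepsilon\le1 .
$$
It follows that $|v_0|\le3/\eta$. Since the weights sum to one, $v_0$ can be added to each $v_\ell$. Thus $\chi_{I,y}$ is uniformly within $14\varepsilon$ of a combination $\sum_\ell v_\ell w_\ell$ with $\sum_\ell|v_\ell|w_\ell\le4/\eta$.

On points with response at most $N-1$, the indicator of $I\times[y]$ equals $(\chi_{I,y}+\chi_{I,N-1})/2$, so it has an approximation of the same kind. Let $k$ be the largest integer with $4^k\le N-1$. For $b\in[4^k]^d$, let $g_\ell(b)$ be the coefficients so obtained for the box $\{a:a\le b\}$, and let $f_\ell=w_\ell$. Since $14\varepsilon\le4^{-d}/8$, Theorem 4 applies with $\kappa=4/\eta$ and $k\asymp\log N$. This gives the result.

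**Proof of Corollary 3.** The lower bound is Theorem 3. For the upper bound, use Theorem 1 with $q=2$ and accuracy $\varepsilon/12$. The coefficients of $T_Q$ are nonnegative, so every $\eta$-rounding satisfies
$$
|T_Q(\tilde c)-T_Q(c)|\le\eta T_Q(c)\le\varepsilon n/6 .
$$
With probability tending to one, $|T_Q(\tilde c)-nP(Q)|\le\varepsilon n/3$ therefore holds for all $Q$ and all such $\tilde c$.

Let $\hat\theta_I$ be the least $y$ with $T_{I\times[y]}(\tilde c)\ge T_{I\times[N]}(\tilde c)/2$. On the event just described,
$$
P(I\times[\hat\theta_I-1])-\varepsilon/2\le P(X\in I)/2\le P(I\times[\hat\theta_I])+\varepsilon/2 .
$$
Dividing by $P(X\in I)\ge1/2$ shows that $\hat\theta_I$ is an $\varepsilon$-median.

## References

Alon, N. (1997). Neighborly families of boxes and bipartite coverings. In *The Mathematics of Paul Erdős II*, 27-31. Springer, Berlin.

Alon, N., Lee, T., Shraibman, A. and Vempala, S. (2013). The approximate rank of a matrix and its algorithmic applications. *Proc. 45th ACM Symp. Theory Comput.*, 675-684.

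Bañuelos, R. and Kwaśnicki, M. (2019). On the $\ell^p$-norm of the discrete Hilbert transform. *Duke Math. J.* **168**, 471-504.

Bulanek, J., Kumar, R., Meka, R., Nelson, J. and Sarlos, T. (2026). A matrix factorization approach in turnstile streaming. arXiv:2607.28819.

Chang, S.-Y. A., Wilson, J. M. and Wolff, T. H. (1985). Some weighted norm inequalities concerning the Schrödinger operators. *Comment. Math. Helv.* **60**, 217-246.

Chazelle, B. (1990). Lower bounds for orthogonal range searching: II. The arithmetic model. *J. ACM* **37**, 439-463.

Cormode, G. and Muthukrishnan, S. (2005). An improved data stream summary: the count-min sketch and its applications. *J. Algorithms* **55**, 58-75.

De Gooijer, J. G. and Yuan, A. (2011). Kernel-smoothed conditional quantiles of correlated bivariate discrete data. *Statist. Sinica* **21**, 1611-1638.

Erdős, P., Frankl, P. and Füredi, Z. (1985). Families of finite sets in which no set is covered by the union of $r$ others. *Israel J. Math.* **51**, 79-89.

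Fan, J. and Marron, J. S. (1994). Fast implementations of nonparametric curve estimators. *J. Comput. Graph. Statist.* **3**, 35-56.

Ganguly, S. and Majumder, A. (2007). CR-precis: a deterministic summary structure for update data streams. *Lecture Notes in Comput. Sci.* **4614**, 48-59.

Hall, P. and Wand, M. P. (1996). On the accuracy of binned kernel density estimators. *J. Multivariate Anal.* **56**, 165-184.

Holmström, L. (2000). The accuracy and the computational complexity of a multivariate binned kernel density estimator. *J. Multivariate Anal.* **72**, 264-309.

Kashin, B. S., Malykhin, Yu. V. and Ryutin, K. S. (2018). Kolmogorov width and approximate rank. *Proc. Steklov Inst. Math.* **303**, 140-153.

Kwapień, S. and Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Math.* **34**, 43-68.

Larsen, K. G., Nelson, J. and Nguyen, H. L. (2015). Time lower bounds for nonadaptive turnstile streaming algorithms. *Proc. 47th ACM Symp. Theory Comput.*, 803-812.

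Nelson, J. and Nguyen, H. L. (2013). Sparsity lower bounds for dimensionality reducing maps. *Proc. 45th ACM Symp. Theory Comput.*, 101-110.

Nelson, J., Nguyen, H. L. and Woodruff, D. P. (2014). On deterministic sketching and streaming for sparse recovery and norm estimation. *Linear Algebra Appl.* **441**, 152-167.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22**, 1679-1706.

Pipher, J. (1986). Bounded double square functions. *Ann. Inst. Fourier* **36**, 69-82.

Srinivasan, S. and Yehudayoff, A. (2023). The discrepancy of greater-than. arXiv:2309.08703.
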